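\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of Convergence and State Optimality for Distributed Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of the $n$ nodes of a connected network votes for one or more of $K$ choices, and that the vote counts are distinct and positive. Salehkaleybar, Sharif-Nassab and Golestani showed that their Distributed Multi-choice Voting/Ranking (DMVR) algorithm brings the correct ranking to every node with probability one, using $K\times K!$ states per node. They also showed that this number is optimal among pairwise algorithms whose rules depend neither on $n$ nor on node names. We give short, self-contained proofs of these results at full strength. Convergence follows from a selection sort, with no Lyapunov function or random walk estimate. The lower bound follows from a linear dependence among $K$ vectors, with no counting or asymptotics. For complete graphs, we also bound the expected running time of the $K\times K!$-state implementation by $(1+\ln(nK))/\delta$, where $\delta$ is the smallest gap between vote fractions.
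\end{abstract}

\section{Introduction}
Sensor networks and molecular systems often have to compare the popularity of several choices using devices with very little memory. In the usual model \cite{angluin}, the devices are identical finite automata that interact in pairs. The voting problem asks every device to learn the most popular choice, and the ranking problem asks it to learn the order of all $K$ choices.

For two choices, B\'en\'ezit et al.\ \cite{benezit09} gave a four-state solution, whose speed was analyzed by Draief and Vojnovi\'c \cite{draief}. Automata for more choices appeared in \cite{benezit11}. Salehkaleybar, Sharif-Nassab and Golestani \cite{dmvr} then introduced the DMVR algorithm, in which two interacting nodes replace their sets of choices by the union and the intersection. It solves voting with $K\times 2^{K-1}$ states and ranking with $K\times K!$ states.

Their main result consists of two theorems. The first, convergence, is proved with a quadratic Lyapunov function, a drift estimate based on meeting times of random walks, and Foster's criterion; a further argument then identifies the limit. The second, optimality of $K\times K!$ for ranking, is proved by comparing the numbers of inputs and of final configurations as $n\to\infty$.

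Later work showed that polynomially many states suffice for voting \cite{gasieniec,natale}, and that $K^3$ suffice in complete graphs \cite{circles}. The two proof methods have remained in use. The broadcast version of DMVR \cite{broadcast} relies on the Lyapunov lemmas of \cite{dmvr}, and the protocol of \cite{circles} is analyzed by a potential function followed by an identification of the limit. Natale and Ramezani \cite{natale} obtain a lower bound of $K^2-K$ for voting by an asymptotic count.

This paper proves both theorems of \cite{dmvr} without those methods. Under the assumption of \cite{dmvr} that the counts are distinct and positive, we contribute the following.
\begin{itemize}
\item We prove convergence on every connected graph from one observation: by using an edge once or twice, the union can be placed at either end. This is enough to carry out a selection sort, which reaches the limit and identifies it in the same step. We also verify both compact implementations.
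\item We prove the lower bound, for pairwise algorithms whose rules depend neither on $n$ nor on node names, from just $K$ inputs per ranking. Each is padded so that it acts as a single vote, and this forces their $K$ final configurations to be linearly independent.
\item For the compact implementations in complete graphs, we give a short proof of the logarithmic time bound of \cite{dmvr}, with explicit constants.
\end{itemize}

Several ingredients are known. Union and intersection act like a comparator in a sorting network \cite{knuth}; see \cite{gerlach} for sorting in lattices and \cite{banerjee} for sorting along the edges of a graph. Our level sets are the greedy independent sets of \cite{circles}, and they are also computed locally in \cite{broadcast}. Deriving almost sure convergence from the existence of a good schedule is standard \cite{angluin}. The idea of letting part of the network converge while other voters wait comes from \cite{dmvr} and is also used in \cite{natale}. Configurations are treated as integer vectors in lower bounds for other problems \cite{czerner,bankhamer}. No result of these papers is assumed below.

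Section II recalls the model and the algorithm. Section III proves convergence and state optimality. Section IV, which is not needed for either, bounds the running time, and Section V concludes.

\section{The DMVR Algorithm}
\subsection{Problem Statement}
Let $G$ be a connected undirected graph on $n\ge2$ nodes. The nodes have independent Poisson clocks of rate one. When its clock ticks, a node contacts a uniformly random neighbor.

Each node votes for a nonempty subset of $\mathcal C=\{c_1,\dots,c_K\}$, where $K\ge2$. In the basic problem this subset is a single choice. Let $\#c$ be the number of nodes whose vote includes $c$. As in \cite{dmvr}, the counts are distinct and positive. For the analysis of DMVR, we label the choices so that
\begin{equation}\label{eq:strict}
\#c_1>\#c_2>\dots>\#c_K>0,
\end{equation}
and we write $P_k=\{c_1,\dots,c_k\}$. From some time on, every node must output $c_1$ in the voting problem, and $[c_1,\dots,c_K]$ in the ranking problem.

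\subsection{Description of the Algorithm}
Node $i$ holds a \emph{value set} $v_i$, initially its vote, and memories $m_{i,1},\dots,m_{i,K}$, initially empty. When $i$ contacts $j$, the value sets become
\begin{equation}\label{eq:rule}
(v_i,v_j):=
\begin{cases}
(v_i\cup v_j,\ v_i\cap v_j) & \text{if } |v_i|\le|v_j|,\\
(v_i\cap v_j,\ v_i\cup v_j) & \text{otherwise.}
\end{cases}
\end{equation}
We say that each of the two nodes \emph{receives} its new value set. A node that receives a set of size $k\ge1$ writes it in its $k$th memory. Node $i$ reports $m_{i,k}\setminus m_{i,k-1}$ as the choice of rank $k$, where $m_{i,0}=\emptyset$.

We use two properties, noted in \cite{dmvr} and immediate from (\ref{eq:rule}).
\begin{itemize}
\item \emph{Conservation:} a contact does not change the number of value sets that contain a given choice.
\item \emph{Exchange:} if one of the two value sets contains the other, the contact swaps them.
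\end{itemize}

\section{Convergence Analysis}
We first show that some sequence of contacts sorts the value sets. Convergence under random contacts follows. We then treat the compact implementations and the matching lower bound.

\subsection{Consolidation of Value Sets}
\begin{definition}
Given an assignment of value sets to $n$ nodes, the \emph{level set} $L_s$, $1\le s\le n$, consists of the choices that lie in at least $s$ value sets. The assignment is \emph{sorted} if its value sets are $L_1,\dots,L_n$ in some order.
\end{definition}

By conservation, contacts do not change the level sets. Since $L_1\supseteq\dots\supseteq L_n$, every contact in a sorted network is a swap, so the network stays sorted.

After any contact, the two sets involved are nested, so a second contact on the same edge swaps them. Hence \emph{one or two contacts on an edge leave the union at whichever end we choose}. We call this a \emph{push} toward that end.

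\begin{lemma}\label{lem:sort}
Any assignment of value sets on a connected graph can be sorted by a finite sequence of contacts.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of nodes. A single node is already sorted. Otherwise, let $u$ be a leaf of a spanning tree, so that $G-u$ is connected. Push along a walk that visits every node and ends at $u$. The pushed set never shrinks, and it absorbs the original set of each node at the first visit. Thus $u$ ends with the union of all the sets, which is $L_1$.

Deleting $u$ now lowers every positive count by one, so the level sets of $G-u$ are $L_2,\dots,L_n$. Sort $G-u$ by induction.
\end{IEEEproof}

\begin{example}
On the path with nodes $1,2,3$, start from $[\{c_2\},\{c_1\},\{c_1\}]$. If node 1 contacts node 2, the union stays at node 1. Repeating the contact gives $[\emptyset,\{c_1,c_2\},\{c_1\}]$. A push toward node 3 then gives $[\emptyset,\{c_1\},\{c_1,c_2\}]=[L_3,L_2,L_1]$.
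\end{example}

\subsection{Dissemination of the Result}
\begin{lemma}\label{lem:visit}
With probability one, the network becomes sorted and every node subsequently receives every level set, all in finite time.
\end{lemma}
\begin{IEEEproof}
For each assignment, fix the following \emph{plan}: sort it by Lemma~\ref{lem:sort}, and then move each level set in turn, by swaps, around a closed walk through all nodes. There are finitely many assignments, so the plans have at most $N$ contacts for some $N$.

Cut the execution into blocks of $N$ contacts. Whatever the past, any prescribed contact comes next with probability at least $n^{-2}$. So, whatever the past, a block begins with the plan of its starting assignment with probability at least $n^{-2N}$. With probability one, some block does so.
\end{IEEEproof}

\begin{theorem}[Theorem 1 of \cite{dmvr}]\label{th:main}
On any connected graph, and for single or multiple votes satisfying (\ref{eq:strict}), with probability one all nodes report the correct ranking from some finite time on.
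\end{theorem}
\begin{IEEEproof}
By (\ref{eq:strict}), the nonempty level sets are exactly $P_1,\dots,P_K$, with $P_k=L_{\#c_k}$. Once the network is sorted, only $P_k$ can be written in $m_{i,k}$, and by Lemma~\ref{lem:visit} it is written there. After these writes, $m_{i,k}\setminus m_{i,k-1}=\{c_k\}$ for all $i$ and $k$.
\end{IEEEproof}

\subsection{State-optimal Implementation}
The compact implementations of \cite{dmvr} replace an empty intersection by $\mathcal C$. Both $\emptyset$ and $\mathcal C$ are simply swapped with any set they meet. Under the same contacts, node $i$ therefore holds $\bar v_i$, where $\bar v_i=v_i$ if $v_i\ne\emptyset$ and $\bar v_i=\mathcal C$ otherwise.

For \emph{voting}, node $i$ stores $\bar v_i$ and an output $m_i\in\bar v_i$. After a contact it keeps $m_i$ if $m_i$ lies in the new set, and otherwise picks any member of that set. There are $K\times2^{K-1}$ such pairs.

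For \emph{ranking}, node $i$ stores an ordered list $a_i$ of all the choices, which is its output, and a pointer $p_i\in\{1,\dots,K\}$. The first $p_i$ entries of $a_i$ form $\bar v_i$; the initial list is otherwise arbitrary. When nodes holding $A$ and $B$ meet, each rearranges its list into the three blocks
\[
A\cap B,\qquad (A\cup B)\setminus(A\cap B),\qquad \mathcal C\setminus(A\cup B),
\]
keeping its own order inside each block. Its new set is then a prefix of its list, and it moves the pointer to the end of that prefix. There are $K\times K!$ pairs $(a_i,p_i)$.

\begin{theorem}\label{th:compact}
Under the assumptions of Theorem~\ref{th:main}, in both compact implementations, with probability one all outputs are correct from some finite time on.
\end{theorem}
\begin{IEEEproof}
Consider the execution after the network is sorted. Every $\bar v_i$ is one of $P_1,\dots,P_K$, and every node receives every $P_k$ by Lemma~\ref{lem:visit}.

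In voting, receiving $P_1$ forces $m_i=c_1$. This is permanent, since every $P_k$ contains $c_1$.

In ranking, receiving $P_k$ with $k<K$ puts $c_k$ before $c_{k+1}$ in $a_i$. This is permanent too: $A\cap B$ and $A\cup B$ are among $P_1,\dots,P_K$, so $c_{k+1}$ never falls in an earlier block than $c_k$. Hence $a_i$ becomes $[c_1,\dots,c_K]$ and stays so.
\end{IEEEproof}

\begin{remark}
The two lemmas do not use (\ref{eq:strict}). If counts are tied or zero, the last argument applies to any $c,c'$ with $\#c>\#c'$, with $L_{\#c}$ in place of $P_k$. Every list therefore still ends in nonincreasing order of votes, although different nodes may order tied choices differently.
\end{remark}

We turn to the lower bound. The next definition makes explicit the conventions used in the proof in \cite{dmvr}, and it also allows randomization.

\begin{definition}\label{def:alg}
A \emph{ranking algorithm} has a finite set $\mathcal S$ of states, each of which outputs at most one ranking. One rule gives the initial state of a node from its vote. Another gives the new states of two contacting nodes from their old states. The rules may use fresh randomness, but nothing depends on $n$ or on node names.
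\end{definition}

\begin{theorem}[Theorem 2 of \cite{dmvr}]\label{th:lower}
Suppose that a ranking algorithm converges to the correct ranking with probability one on every complete graph, whenever each node casts one vote and the counts are distinct and positive. Then every ranking is output by at least $K$ states, so $|\mathcal S|\ge K\times K!$. In particular, this holds for ranking algorithms that are correct on all connected graphs.
\end{theorem}
\begin{IEEEproof}
On a complete graph, an input is described by its vector $x\in\mathbb Z_{\ge0}^K$ of vote counts, and a configuration by its vector $y\in\mathbb Z_{\ge0}^{\mathcal S}$ of state counts. Call $x$ \emph{strict} if its entries are distinct and positive. Write $x\to y$ if input $x$ reaches $y$ with positive probability, after zero or more contacts. We need two facts.
\begin{itemize}
\item[(a)] If $x\to y$ and $x'\to y'$, then $x+x'\to y+y'$, since the two groups of nodes can run separately.
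\item[(b)] Strict inputs that reach the same $y$ have the same ranking, since the execution from $y$ converges to each of the two rankings with probability one.
\end{itemize}

Fix a ranking $\pi$. Let $w$ be the input with ranking $\pi$ whose entries are $2,4,\dots,2K$ in some order, and let $e_k$ be the $k$th unit vector. Each $w+e_k$ is strict and has ranking $\pi$. Hence $w+e_k\to y_k$ for some $y_k$ supported on the states that output $\pi$. It suffices to show that $y_1,\dots,y_K$ are linearly independent.

Let $\mathbf 1$ be the all-ones vector, and let $z$ be an initial configuration of the input $2K\mathbf 1-w$. By (a),
\[
e_k+2K\mathbf 1\to y_k+z.
\]
This padded group acts as one vote for $c_k$. Taking $u_k$ copies of the $k$th group, we obtain for every strict vector $u$
\begin{equation}\label{eq:linear}
u+2K\Big(\sum_k u_k\Big)\mathbf 1\ \to\ \sum_k u_k(y_k+z).
\end{equation}
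The input on the left is strict and has the same ranking as $u$.

If the integer vectors $y_k$ are dependent, then $\sum_k\lambda_ky_k=0$ for some integers $\lambda_k$, not all zero. All $y_k$ have the same number of nodes, so $\sum_k\lambda_k=0$. In particular, $\lambda_a>\lambda_b$ for some $a,b$. Put
\[
u_k^{\pm}=M+k\pm K\lambda_k\qquad(1\le k\le K),
\]
where the integer $M$ is large enough to make all entries positive. Both $u^+$ and $u^-$ are strict, because their entries are distinct modulo $K$. They give the same right side in (\ref{eq:linear}), because $\sum_k\lambda_k(y_k+z)=0$. But $|a-b|<K$ implies $u^+_a>u^+_b$ and $u^-_a<u^-_b$, so their rankings differ. This contradicts (b).
\end{IEEEproof}

Theorems~\ref{th:compact} and~\ref{th:lower} show that, for distinct positive counts, the least number of states of a correct ranking algorithm is exactly $K\times K!$.

\begin{remark}\label{rem:voting}
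The winner of $u^+$ maximizes $\lambda_k$ and the winner of $u^-$ minimizes it, so the two winners differ. The same proof therefore applies when states output only a winner. In this model, voting needs at least $K$ states per winner and $K^2$ states in total. The bound stated in \cite{natale} is $K^2-K$.
\end{remark}

\section{Time Complexity}
Following \cite{draief,dmvr}, we split the execution into two phases, and as in \cite{dmvr} we look at two choices at a time. Only consecutive choices are needed. Let
\[
\delta=\min_{1\le k<K}\frac{\#c_k-\#c_{k+1}}{n}.
\]

\begin{theorem}\label{th:time}
On a complete graph with votes satisfying (\ref{eq:strict}), in both compact implementations, the expected time until all outputs are permanently correct is at most $(1+\ln(nK))/\delta$.
\end{theorem}
\begin{IEEEproof}
For $k<K$, call a set \emph{$k$-right} if it contains $c_k$ but not $c_{k+1}$, and \emph{$k$-wrong} if it contains $c_{k+1}$ but not $c_k$. By conservation, there are always at least $n\delta$ nodes with $k$-right value sets. Each pair of nodes meets at rate $2/(n-1)$, so any other node meets one of these at rate at least $2\delta$.

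\emph{First phase.} Let $W$ count the pairs $(i,k)$ for which $v_i$ is $k$-wrong. If one of $A\cup B$ and $A\cap B$ is $k$-wrong, then so is $A$ or $B$; if both are, then so are both $A$ and $B$. Thus no contact increases the number of $k$-wrong sets. A contact between a $k$-wrong set and a $k$-right set lowers that number by one. Consequently,
\[
\frac{d}{dt}\mathbb E\{W(t)\}\le-2\delta\,\mathbb E\{W(t)\}.
\]
Since $W(0)\le nK$, we get $\Pr\{W(t)>0\}\le nKe^{-2\delta t}$. The expected time until $W=0$ is therefore at most
\begin{equation}\label{eq:phase}
\int_0^\infty\min\{1,nKe^{-2\delta t}\}\,dt=\frac{1+\ln(nK)}{2\delta}.
\end{equation}
From then on, every value set is one of $\emptyset,P_1,\dots,P_K$. Every contact is a swap, and every $k$-right value set equals $P_k$.

\emph{Second phase.} For ranking, count the pairs $(i,k)$ for which $c_{k+1}$ precedes $c_k$ in $a_i$. There are at most $nK$ of them and, as in the proof of Theorem~\ref{th:compact}, no new one appears. For such a pair, node $i$ does not hold $P_k$. It therefore receives $P_k$ at rate at least $2\delta$, which removes the pair. So (\ref{eq:phase}) also bounds the expected length of this phase. For voting, count the nodes with $m_i\ne c_1$ and argue in the same way with $P_1$. Adding the two phases gives the result.
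\end{IEEEproof}

\section{Conclusions}
For distinct positive vote counts, we reproved that DMVR ranks correctly on every connected graph, and that its $K\times K!$ states are optimal among the algorithms of Definition~\ref{def:alg}. The first proof is a selection sort, and the second shows that $K$ final configurations are linearly independent. For voting in complete graphs, we leave open the gap between the $K^2$ states required by Remark~\ref{rem:voting} and the $K^3$ states used in \cite{circles}.

\end{document}
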